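# Isolated calmness of generalized equations with one or two missing parameters: exact criteria and lower bounds

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 49J53, 90C31, 90C33, 68Q17.

*Key words and phrases.* Parameterized generalized equation, isolated calmness, constant rank CQ, non-ample parameterization, computational complexity.

**Abstract**

This note deals with generalized equations governed by the regular normal cone to a system of $C^2$ inequalities which satisfies the Mangasarian-Fromovitz and Constant Rank conditions. By a theorem of Henrion, Kruger and Outrata, a nontrivial solution of the linearized equation excludes isolated calmness of the solution map if the Jacobian with respect to the parameter is surjective. When this Jacobian has corank one or two, we describe exactly the linearizations that exclude isolated calmness for every $C^1$ remainder term. For rational data, deciding whether some remainder yields isolated calmness is PSPACE-complete in corank one, NEXP-complete in corank two, and algorithmically impossible in each higher corank. The lower bounds hold already for nonlinear complementarity problems.

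## 1 Introduction

In [9], Henrion, Kruger and Outrata studied the solution map $S$ of the *generalized equation* (GE)

$$0\in F(x,y)+\widehat N_\Gamma(y),\qquad \Gamma=\{y\in\mathbb R^m\mid q_i(y)\le 0,\ i=1,\dots,s\},\tag{1}$$

where $x\in\mathbb R^n$ is a parameter, $F$ is of class $C^1$ and $q$ is of class $C^2$. They imposed the Mangasarian-Fromovitz and Constant Rank qualification conditions (MFCQ and CRCQ) at a reference pair $(\bar x,\bar y)$. They proved that $S$ is isolatedly calm there if the linearized GE

$$0\in Ak+N_K(k)\tag{2}$$

has only the trivial solution. Here $K$ is the critical cone and $A$ is the Jacobian of the Lagrangian with respect to $y$. The converse was obtained for surjective $B:=\nabla_xF(\bar x,\bar y)$, that is, for the ample parameterizations of [4].

Later work has considerably weakened the assumptions on $\Gamma$, see [3, 7, 8, 12]. The weakest substitute for surjectivity known to us is the directional metric subregularity used by Benko, Gfrerer and Outrata [1, Section 5]. It is imposed on the particular $F$, one direction at a time.

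Our purpose is to find out how far surjectivity can be relaxed by conditions on the derivatives at the reference pair. Call a $C^1$ map $\widetilde F$ *admissible* if it has the same value and Jacobian as $F$ at $(\bar x,\bar y)$. Say that isolated calmness is *attainable* if it holds after replacing $F$ by some admissible map. Non-attainability is thus the weakest condition on these derivatives from which one may infer that $S$ is not isolatedly calm. The answer depends on the *corank* $d:=m-\operatorname{rank}B$ as follows, where the last column refers to rational data.

| Corank | Exact criterion for attainability | Deciding attainability |
|---|---|---|
| $0$ | (2) has only the trivial solution [9] | coNP-complete, by [16] |
| $1$ | a sign condition (Theorem 6) | PSPACE-complete |
| $2$ | an angle condition (Theorem 7) | NEXP-complete |
| each $d\ge3$ | no algorithmic criterion | undecidable |

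The last three rows are proved below. They imply, without any unproved hypothesis, that in corank two neither answer has certificates verifiable in polynomial time.

The closest work in method is that of Franek and Krčál [6]. They related the robust solvability of piecewise linear equations to the extension of maps into spheres and deduced its undecidability from [2]. Our treatment of $d\ge3$ adapts their idea, and they also use connected components and integer cocycles for one and two equations. Their perturbations, however, are merely uniformly small, whereas ours have small derivatives too. This produces the angle bound in Theorem 7 and the NEXP-hardness.

Section 2 collects auxiliary material. Section 3 contains the two criteria and the construction behind the lower bounds. In Section 4 we discuss two examples and prove the complexity statements.

We write $\operatorname{Gr}$ for a graph, $K^0$ for the negative polar of $K$ and $\mathbb B$ for the closed unit ball, and we put $\operatorname{cone}U:=\{0\}\cup\{\tau z\mid\tau>0,\ z\in U\}$. Unmarked norms are Euclidean. Complexity classes are as in [13], and completeness refers to polynomial-time many-one reductions.

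## 2 Preliminaries

The map $S$ is *isolatedly calm* at $(\bar x,\bar y)\in\operatorname{Gr}S$ if, for some $\kappa\ge 0$, one has $\|y-\bar y\|\le\kappa\|x-\bar x\|$ for all $(x,y)\in\operatorname{Gr}S$ near $(\bar x,\bar y)$.

Let $I$ be the set of indices active at $\bar y$. We assume throughout:

* (MFCQ) no nontrivial nonnegative combination of the vectors $\nabla q_i(\bar y)$, $i\in I$, vanishes;
* (CRCQ) for each $J\subset I$, the rank of $\{\nabla q_i(y)\mid i\in J\}$ is constant near $\bar y$.

Put $\bar v:=-F(\bar x,\bar y)$. Fix any $\lambda\ge0$ supported in $I$ with $\nabla q(\bar y)^T\lambda=\bar v$, and let $I_+$ be its support. The data of (2) are

$$A:=\nabla_yF(\bar x,\bar y)+H,\qquad H:=\sum_i\lambda_i\nabla^2q_i(\bar y),$$

$$K:=\{k\mid\langle\nabla q_i(\bar y),k\rangle=0\ (i\in I_+),\ \ \langle\nabla q_i(\bar y),k\rangle\le0\ (i\in I\setminus I_+)\}.$$

**Theorem 1** ([9, Theorem 8]). *If (2) has only the solution $k=0$, then $S$ is isolatedly calm at $(\bar x,\bar y)$. The converse holds if $d=0$.*

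Choose a linear surjection $\Pi[\mathbb R^m\to\mathbb R^d]$ whose kernel is the range of $B$. For $z=(k,u)\in\mathbb R^{2m}$ put

$$Lz:=Ak+u,\qquad \varphi(z):=\Pi Lz,$$

and introduce the sets

$$G:=\operatorname{Gr}N_K,\qquad Q:=\{z\in G\mid\|z\|_\infty=1\},\qquad Z:=\{z\in Q\mid Lz=0\}.$$

Both $Q$ and $Z$ are finite unions of polytopes. The set $Z$ represents the nontrivial solutions of (2), and $\varphi$ is the part of the residual which the parameter cannot compensate.

The lower bounds rely on the following known results.

**Theorem 2.** (i) ([14]) *It is NEXP-complete to decide whether a graph on $\{0,1\}^l$, whose adjacency relation is given by a Boolean circuit, is 3-colorable.*

(ii) ([2, Theorem 1.1(a)]) *No algorithm decides, given finite simplicial complexes $Y\subset X$ and a simplicial map from $Y$ to a fixed triangulated 2-sphere, whether this map extends continuously to $X$.*

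A map $g$, defined on a set containing $p$, will be called *flat* at $p$ if $g(p)=0$ and its Lipschitz constant on $p+\delta\mathbb B$ tends to $0$ as $\delta\downarrow 0$. For instance, if $g_0$ is Lipschitz on $U\subset Q$, then

$$g(\tau z):=\tau^2g_0(z),\qquad\tau\ge0,\ z\in U,\tag{3}$$

is flat at $0$. Flat maps can be smoothed in the following sense.

**Lemma 3.** *Let $\Sigma\subset\mathbb R^N$ be compact, let $\rho[\Sigma\to\mathbb R^d]$ be flat at $p\in\Sigma$, and let $\varepsilon$ be a positive continuous function on $\Sigma\setminus\{p\}$. Then there is a $C^1$ map $\tilde\rho$ on $\mathbb R^N$ with $\tilde\rho(p)=0$, $\nabla\tilde\rho(p)=0$ and $\|\tilde\rho-\rho\|<\varepsilon$ on $\Sigma\setminus\{p\}$ near $p$.*

*Proof.* Let $p=0$. Take a smooth partition of unity $(\chi_j)$ on $\mathbb R^N\setminus\{0\}$, with $\chi_j$ supported in $\{2^{-j-1}\le\|z\|\le2^{-j+1}\}$ and $\|\nabla\chi_j\|\le c2^j$. For large $j$, the restriction of $\rho$ to $\Sigma\cap2^{-j+1}\mathbb B$ has a Lipschitz constant $\ell_j$, and $\ell_j\to0$.

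Extend this restriction to $\mathbb R^N$ by Kirszbraun's theorem and mollify it with a sufficiently small radius. This gives a smooth $\rho_j$ with $\|\nabla\rho_j\|\le\ell_j$, with $\|\rho_j\|\le3\cdot2^{-j}\ell_j$ on $\operatorname{supp}\chi_j$, and with $\|\rho_j-\rho\|<\varepsilon$ on $\Sigma\cap\operatorname{supp}\chi_j$. Then $\|\nabla(\chi_j\rho_j)\|\le(3c+1)\ell_j$, and at most three supports meet at any point. Hence the sum of the $\chi_j\rho_j$ over all large $j$ has the required properties. $\square$

## 3 Main results

We first show that $\operatorname{Gr}\widehat N_\Gamma$ differs from its tangent cone, computed in [9, Theorem 6], only by a flat term. The use of CRCQ to construct feasible arcs goes back to Janin [10], and the rescaling of normals at the end of the proof is taken from [9].

**Lemma 4.** *There is a bi-Lipschitz homeomorphism $\Theta$ of a neighborhood of $0$ in $G$ onto a neighborhood of $(\bar y,\bar v)$ in $\operatorname{Gr}\widehat N_\Gamma$ such that*

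$$\Theta(k,u)-(\bar y+k,\ \bar v+Hk+u)\quad\text{is flat at }0.\tag{4}$$

*Proof.* Let $k^1,\dots,k^l$ generate the convex cone $K$. For $k\in K$, let $t(k)$ be the least-norm solution of $\sum_jt_jk^j=k$, $t\ge0$. For $u\in K^0$, let $\mu(u)$ be the least-norm solution of

$$\nabla q(\bar y)^T\mu=u,\qquad\mu_i\ge0\ (i\in I\setminus I_+),\qquad\mu_i=0\ (i\notin I).$$

Both maps vanish at $0$. They are Lipschitz, being single-valued polyhedral maps with convex domains [5, Section 3D].

Put $J_j:=\{i\in I\mid\langle\nabla q_i(\bar y),k^j\rangle=0\}$, and let $\omega_j(y)$ be the orthogonal projection of $k^j$ onto $\{\nabla q_i(y)\mid i\in J_j\}^\perp$. By CRCQ, $\omega_j$ is a $C^1$ vector field near $\bar y$, and $\omega_j(\bar y)=k^j$. Along its flow near $\bar y$, the function $q_i$ is constant for $i\in J_j$ and decreasing for $i\in I\setminus J_j$.

Let $Y(t)$ be the point reached from $\bar y$ by following $\omega_1,\dots,\omega_l$ in turn for the times $t_1,\dots,t_l$. Then $Y$ is $C^1$ near $0$ and $\nabla Y(0)t=\sum_j t_jk^j$. Define

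$$y(k):=Y(t(k)),\qquad\Theta(k,u):=\big(y(k),\ \nabla q(y(k))^T(\lambda+\mu(u))\big).$$

For small $(k,u)\in G$ we have $y(k)\in\Gamma$ and $\lambda+\mu(u)\ge0$. Suppose that $\lambda_i+\mu_i(u)>0$. Then $\langle\nabla q_i(\bar y),k\rangle=0$, either because $i\in I_+$ or because $\langle k,u\rangle=0$. Hence $i\in J_j$ whenever $t_j(k)>0$, so that $q_i(y(k))=0$. Thus $\Theta$ maps into $\operatorname{Gr}\widehat N_\Gamma$. Since $\Theta$ is a $C^1$ function of the Lipschitz map $(t(k),\mu(u))$, we obtain (4). In particular, $\Theta$ is bi-Lipschitz near $0$.

It remains to show that its image is a neighborhood. By MFCQ, the multipliers are bounded on a neighborhood $W$ of $(\bar y,\bar v)$ in $\operatorname{Gr}\widehat N_\Gamma$. Taylor's formula therefore gives $c>0$ with

$$\langle v-v',y-y'\rangle\ge-c\|y-y'\|^2\qquad\text{for }(y,v),(y',v')\in W.$$

So $\iota(y,v):=y+v/(2c)$ is injective on $W$. The map $(k,u)\mapsto k+u$ is a homeomorphism of $G$ onto $\mathbb R^m$. By invariance of domain, $\iota(\Theta(O))$ is open for each small open neighborhood $O$ of $0$ in $G$. Hence $\Theta(O)=W\cap\iota^{-1}(\iota(\Theta(O)))$ is open in $W$. $\square$

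**Proposition 5.** *Isolated calmness is attainable if and only if there are a closed neighborhood $U$ of $Z$ in $Q$ and a map $g[\operatorname{cone}U\to\mathbb R^d]$, defined near $0$ and flat at $0$, such that*

$$\varphi(z)+g(z)\ne0\quad\text{for all small }z\in\operatorname{cone}U\setminus\{0\}.\tag{5}$$

*Proof.* Suppose that an admissible $\widetilde F$ gives isolated calmness with constant $\kappa$. Let $B^+$ be the Moore-Penrose inverse of $B$. By the implicit function theorem, the equation

$$BB^+(\widetilde F(x,y)+v)=0,\qquad x\in\bar x+\operatorname{range}B^T,$$

defines a $C^1$ function $x(y,v)$ near $(\bar y,\bar v)$. For $(y,v)=\Theta(z)$, (4) yields $x(y,v)=\bar x-B^+Lz+o(\|z\|)$. Since $\Pi B=0$, it also shows that

$$g(z):=\Pi\big(\widetilde F(x(y,v),y)+v\big)-\varphi(z)$$

is flat at $0$.

Put $U:=\{z\in Q\mid\|Lz\|\le\eta\|z\|\}$ with $0<\eta\le1/2$. On $\operatorname{cone}U$ one has $\|z\|\le2(1+\|A\|)\|k\|$. If $\varphi+g$ vanishes at a small $z\in\operatorname{cone}U$, then $\widetilde F(x(y,v),y)+v=0$, and isolated calmness gives

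$$\|k\|\le\kappa\eta\|B^+\|\|z\|+o(\|z\|).$$

For sufficiently small $\eta$ this proves (5).

Conversely, assume (5), and let $F_0$ be the affine approximation of $F$ at $(\bar x,\bar y)$. On $\Sigma:=\Theta(\delta\mathbb B\cap\operatorname{cone}U)$, with $\delta$ small, the map

$$\rho(y,v):=(\varphi+g)(\Theta^{-1}(y,v))-\Pi(F_0(\bar x,y)+v)$$

is flat at $(\bar y,\bar v)$ by (4). Lemma 3 with $\varepsilon=\|(\varphi+g)\circ\Theta^{-1}\|$ provides $\tilde\rho$ such that, near $(\bar y,\bar v)$,

$$\Pi(F_0(\bar x,y)+v)+\tilde\rho(y,v)\ne0\quad\text{on }\Sigma\setminus\{(\bar y,\bar v)\}.\tag{6}$$

The equation

$$F_0(x,y)+v+\Pi^+\tilde\rho(y,v)=0\tag{7}$$

has a local $C^1$ solution $v=-\widetilde F(x,y)$. Extended by a cutoff, $\widetilde F$ is admissible.

Suppose that the corresponding solution map is not isolatedly calm. Then it has graph points $(x_j,y_j)\to(\bar x,\bar y)$ with $y_j\ne\bar y$ and $x_j-\bar x=o(\|y_j-\bar y\|)$. By Lemma 4, $(y_j,-\widetilde F(x_j,y_j))=\Theta(z_j)$ with $0\ne z_j\to0$. From (4) and (7) we get $Lz_j=o(\|z_j\|)$, so $z_j\in\operatorname{cone}U$ for large $j$. Applying $\Pi$ to (7) now contradicts (6). $\square$

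**Remark 1.** Attainability therefore depends only on $(A,B,K)$. The proof also applies, with $\Theta$ the identity, to the GE

$$0\in Bx+Ay+N_K(y)\tag{8}$$

at $(0,0)$, for any polyhedral convex cone $K$. The next two theorems thus cover (8) as well.

**Theorem 6.** *Let MFCQ and CRCQ hold at $\bar y$ and let $d=1$. Then isolated calmness is attainable if and only if no connected component of $Z$ meets both $\operatorname{cl}\{z\in Q\mid\varphi(z)>0\}$ and $\operatorname{cl}\{z\in Q\mid\varphi(z)<0\}$.*

*Proof.* Under the stated condition, the finitely many components of $Z$ have disjoint closed neighborhoods $U_j$ in $Q$ on which $\theta_j\varphi\ge0$, for some $\theta_j\in\{-1,1\}$. Formula (3) with $g_0=\theta_j$ on $U_j$ then gives (5).

Conversely, assume (5). Each component of $Z$ has a connected neighborhood in $Q$ contained in $U$. For small $\tau>0$ the function $\varphi+g(\tau\,\cdot)/\tau$ has constant sign on this neighborhood, and it tends to $\varphi$ as $\tau\downarrow0$. So $\varphi$ cannot take both signs there. $\square$

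For $d=2$ we identify $\mathbb R^2$ with $\mathbb C$ and need a standard neighborhood of $Z$. Recall that a subcomplex is *full* if it contains each simplex whose vertices it contains. Every subcomplex becomes full after a barycentric subdivision.

Triangulate $Q$ so that $Z$ is a full subcomplex. Let $\beta(z)$ be the sum of the barycentric coordinates of $z$ at the vertices outside $Z$, and put

$$P:=\{z\in Q\mid\beta(z)\le1/2\}.$$

Deleting those coordinates and renormalizing defines a retraction $r[P\to Z]$. For $0<\varepsilon\le1$, the map $h_\varepsilon(z):=(1-\varepsilon)r(z)+\varepsilon z$ sends $P$ into itself, is Lipschitz on the part of $P$ in each simplex, and satisfies

$$\varphi\circ h_\varepsilon=\varepsilon\varphi.\tag{9}$$

For small $\varepsilon$, the set $h_\varepsilon(P)$ lies in any prescribed neighborhood of $Z$.

Now triangulate $P$, refining these parts, so that $P_0:=P\cap\varphi^{-1}(0)$ is a full subcomplex. Let $V_0$ and $V_1$ be the sets of vertices in and outside $P_0$, respectively. For $b\in V_1$ define $t_b\in[0,1)$ by $\varphi(b)=|\varphi(b)|e^{2\pi\mathrm it_b}$.

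**Theorem 7.** *Let MFCQ and CRCQ hold at $\bar y$ and let $d=2$. The following statements are equivalent.*

(a) *Isolated calmness is attainable.*

(b) *There are a neighborhood $U$ of $Z$ in $Q$ and continuous functions $\theta[U\to\mathbb C]$ and $\psi[U\setminus\varphi^{-1}(0)\to\mathbb R]$ such that*

$$|\theta|=1,\qquad|\psi|\le\pi,\qquad\varphi=|\varphi|\,\theta\,e^{\mathrm i\psi}\ \text{ wherever }\varphi\ne0.\tag{10}$$

(c) *There are reals $t_a$, $a\in V_0$, and integers $\nu_{cc'}=-\nu_{c'c}$, indexed by the oriented edges of $P$, such that*

$$\nu_{cc'}+\nu_{c'c''}+\nu_{c''c}=0\quad\text{for each triangle }cc'c'',\tag{11}$$

$$|t_b-t_c+\nu_{cb}|\le\tfrac12\quad\text{for each edge }cb\text{ with }b\in V_1.\tag{12}$$

One may view $\theta$ as a field of abnormal multipliers. The usual inequality $\langle\theta,\varphi\rangle\ge0$ corresponds to $|\psi|\le\pi/2$, so the exact condition allows twice this angle.

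*Proof.* We use twice the following observation. Let $f[P\to\mathbb C\setminus\{0\}]$ be continuous, and choose arguments $2\pi t'_c$ of its values at the vertices. The increment of $\arg f$ along an edge $cc'$ equals $2\pi(t'_{c'}-t'_c+\nu_{cc'})$ for an integer $\nu_{cc'}$, and these integers satisfy (11). Note also that, by fullness, $\varphi$ maps an edge with both ends in $V_1$ onto a segment missing $0$. Along such an edge the increment of $\arg\varphi$ lies in $(-\pi,\pi)$.

(a)$\Rightarrow$(c). Take $U$ and $g$ from Proposition 5 and fix $\varepsilon$ with $h_\varepsilon(P)\subset U$. By (5) and (9),

$$f_\tau(z):=\varphi(z)+\frac{g(\tau h_\varepsilon(z))}{\varepsilon\tau}$$

has no zero on $P$ for small $\tau>0$. As $\tau\downarrow0$, the second term tends to zero uniformly, and so does its Lipschitz constant on each edge. Thus, along edges with both ends in $V_1$, the increment of $\arg f_\tau$ eventually lies in $(-\pi,\pi)$.

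Consider an edge $ab$ with $a\in V_0$ and $b\in V_1$, parameterized affinely by $\sigma\in[0,1]$. On it, $f_\tau/\varphi(b)$ is a curve $\zeta$ such that $\zeta(\sigma)-\sigma$ has a Lipschitz constant $\delta=o(1)$. If $\operatorname{Re}\zeta$ never vanishes, the curve stays in a half-plane. Otherwise $\zeta(\sigma_0)$ is purely imaginary for some $\sigma_0$, say with positive imaginary part. Then

$$\operatorname{Im}\zeta(\sigma)>-\delta|\sigma-\sigma_0|\ge-\frac{\delta}{1-\delta}|\operatorname{Re}\zeta(\sigma)|.$$

In either case the curve stays in a sector of angle $\pi+o(1)$. This angle bounds the absolute increment of its argument.

Apply the observation to $f_\tau$, choosing $t'_b\to t_b$ on $V_1$ and $t'_a\in[0,1]$ on $V_0$. We obtain (11), and (12) with right-hand side $\frac12+o(1)$. The integers occurring in (12) are therefore bounded. Pass to a sequence $\tau\downarrow0$ along which they are constant and the $t'_a$ converge. The limits $t_a$, together with the integers of any one member of the sequence, satisfy (c).

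(b)$\Rightarrow$(c). Composing with $h_\varepsilon$, we may assume that $U=P$. Let $\chi$ be affine on the simplices, equal to $0$ on $V_0$ and to $1$ on $V_1$. The function $f:=\theta e^{\mathrm i\chi\psi}$, with $\chi\psi:=0$ on $P_0$, is continuous. Outside $P_0$,

$$f=\frac{\varphi}{|\varphi|}\,e^{-\mathrm i(1-\chi)\psi}.$$

So $f=\varphi/|\varphi|$ on $V_1$ and on edges with both ends in $V_1$. On an edge $ab$ with $a\in V_0$ and $b\in V_1$, the increment of $\arg f$ from any point $z\ne a$ to $b$ is $(1-\chi(z))\psi(z)\in[-\pi,\pi]$. Letting $z\to a$ and using the observation, we get (c).

(c)$\Rightarrow$(b). Fix a simplex $\Delta$ of $P$. By (11), its vertices can be assigned numbers $T_c\in t_c+\mathbb Z$ with

$$T_{c'}-T_c=t_{c'}-t_c+\nu_{cc'}.$$

These are unique up to a common integer. Let $T$ be their affine interpolation and put $\theta:=e^{2\pi\mathrm iT}$ on $\Delta$.

Suppose that $\Delta$ meets $V_1$. By fullness, the convex hull of the points $\varphi(b)$, $b\in\Delta\cap V_1$, misses $0$. It therefore lies in an open half-plane bounded by a line through $0$. Let $2\pi\alpha$ be a branch of the argument on this half-plane. The numbers $\alpha(\varphi(b))$ differ pairwise by less than $\frac12$, and by (12) the numbers $T_b$ differ pairwise by at most $\frac12$. Hence the integers $\alpha(\varphi(b))-T_b$ coincide, and we choose the branch for which they vanish. Put

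$$\psi(z):=2\pi\big(\alpha(\varphi(z))-T(z)\big),\qquad z\in\Delta\setminus P_0.$$

The number $\alpha(\varphi(z))$ is a convex combination of the $T_b$, $b\in\Delta\cap V_1$, and $T(z)$ is a convex combination of all the $T_c$. So (12) gives $|\psi|\le\pi$. The definitions agree on common faces, and (10) holds on $U=P$.

(c)$\Rightarrow$(a). With the functions just constructed, put $g_0:=\theta-\mathrm i\psi\varphi$, where $\psi\varphi:=0$ on $P_0$. The map $\zeta\mapsto\alpha(\zeta)\zeta$ is Lipschitz on its half-plane. Hence $g_0$ is Lipschitz on each simplex, and therefore on the compact polyhedron $P$. Define $g$ by (3). For $z\in P_0$ we have $(\varphi+g)(\tau z)=\tau^2\theta(z)\neq0$ if $\tau>0$. For $z\in P\setminus P_0$,

$$(\varphi+g)(\tau z)=\tau\theta(z)\Big(|\varphi(z)|e^{\mathrm i\psi(z)}\big(1-\mathrm i\tau\psi(z)\big)+\tau\Big).$$

If $0<\tau<1$, the first summand in the large parentheses has argument $\psi-\arctan(\tau\psi)\in(-\pi,\pi)$. It cannot equal $-\tau$, and (5) follows. $\square$

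We turn to the construction behind the lower bounds. It represents exponentially large simplicial complexes by complementarity problems of polynomial size.

Consider a complex whose vertices are pairs $(j,\alpha)$, with a *class* $j\in\{1,\dots,r\}$ and a *label* $\alpha\in\{0,1\}^l$, $l\ge1$. Assume that each simplex has at most one vertex of each class. The *code* of a simplex is a vector in $\{0,1\}^N$, $N=2rl$, made of $r$ blocks. Block $j$ is $(\alpha,\mathbf 1-\alpha)$ if the simplex contains $(j,\alpha)$, and is zero if it has no vertex of class $j$.

A *coded complex* is given by a Boolean circuit accepting exactly the codes of its nonempty simplices. Inclusion of simplices corresponds to the coordinatewise order of codes. Hence the convex hulls of the chains of accepted codes form a copy of the barycentric subdivision in $[0,1]^N$, with which we identify the complex.

**Lemma 8.** *Given a coded complex $X\subset[0,1]^N$, one can construct in polynomial time linear forms $\ell_1,\dots,\ell_M,\rho$ with integer coefficients and the following property. If $p\in[0,1]^N$ and*

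$$a_j=\max\{0,\ell_j(1,p,a_1,\dots,a_{j-1})\},\qquad j=1,\dots,M,\tag{13}$$

*then $\rho(1,p,a)\ge0$, with equality exactly when $p\in X$.*

*Proof.* Let $\chi$ be $0$ on the accepted codes and $1$ on all other 0-1 vectors. Write $[p>\sigma]$ for the indicator vector of $\{i\mid p_i>\sigma\}$. We compute the Lovász extension [11]

$$\int_0^1\chi([p>\sigma])\,d\sigma.\tag{14}$$

The identity $p=\int_0^1[p>\sigma]\,d\sigma$ is the unique representation of $p$ as a convex combination of a chain of 0-1 vectors with positive weights. So (14) vanishes exactly on $X$.

A sorting network yields the ordered coordinates $\sigma_1\le\dots\le\sigma_N$ of $p$. Put $\sigma_0=0$, $\sigma_{N+1}=1$ and $\tau_j=\sigma_{j+1}-\sigma_j$. The vector $\tau_j[p>\sigma_j]$ has the coordinates $\min\{p_i,\sigma_{j+1}\}-\min\{p_i,\sigma_j\}$. Feed it into a circuit for $\chi$ in which AND is replaced by the minimum and NOT by $\xi\mapsto\tau_j-\xi$. The output is $\tau_j\chi([p>\sigma_j])$, and the sum of these outputs is (14).

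We have used polynomially many additions, subtractions, minima and maxima. Since $\min\{\xi,\eta\}=\xi-\max\{0,\xi-\eta\}$, and similarly for the maximum, the computation has the form (13) with coefficients of polynomial bit size. $\square$

**Theorem 9.** *Fix $d\ge1$. Given a coded complex $X$ and coded subcomplexes $X_i^+,X_i^-$, $i=1,\dots,d$, one can construct in polynomial time an integer $m\times m$ matrix $A$ such that the following statements are equivalent for*

$$\Gamma=\mathbb R^m_+,\qquad F(x,y)=(x,0)+Ay,\qquad x\in\mathbb R^{m-d},\qquad(\bar x,\bar y)=(0,0).$$

(a) *Isolated calmness is attainable.*

(b) *It is attained by a polynomial admissible map.*

(c) *There is a continuous $\gamma[X\to\mathbb R^d\setminus\{0\}]$ with $\gamma_i\ge0$ on $X_i^+$ and $\gamma_i\le0$ on $X_i^-$ for all $i$.*

*Proof.* Apply Lemma 8 to all the complexes and concatenate the recursions. This gives one recursion (13), with solution $a(p)$, and output forms $\rho,\rho_i^\pm$. We abbreviate $\rho_i^\pm(1,p,a(p))$ to $\rho_i^\pm(p)$.

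Let $y=(p,a,e^+,e^-,c,t)$, where $e^+,e^-,t\in\mathbb R^d$. The components of $Ay$ are assigned to the variables as follows, with one variable $c_j$ for each form listed in the fourth line.

| Variable | Component of $Ay$ |
|---|---|
| $p_j$ | $0$ |
| $a_j$ | $a_j-\ell_j(t_1,p,a_1,\dots,a_{j-1})$ |
| $e_i^\pm$ | $\rho_i^\pm(t_1,p,a)$ |
| $c$, except its last entry | $t_1-p_j$ for all $j$; $\ \pm(t_i-t_1)$ for $i\ge2$; $\ -\rho(t_1,p,a)$ |
| last entry of $c$ | $-\sum_i(e_i^++e_i^-)-\sum_jc_j$ |
| $t_i$ | $e_i^+-e_i^-$ |

Only the $d$ components in the last line carry no parameter.

The GE (2) reads $0\le y\perp Ay\ge0$. It forces $e^\pm=0$, $c=0$, $t=t_1\mathbf 1$, $0\le p\le t_1\mathbf 1$, $a_j=\max\{0,\ell_j\}$ and $\rho\le0$. Its solutions are therefore exactly $0$ and the positive multiples of

$$y(p):=(p,a(p),0,0,0,\mathbf 1),\qquad p\in X.$$

For $p\in X$ define the closed convex cone

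$$C(p):=\{w\in\mathbb R^d\mid w_i\le0\text{ if }p\notin X_i^+,\ \ w_i\ge0\text{ if }p\notin X_i^-\}.$$

Statement (c) is equivalent to the existence of a continuous $w[X\to\mathbb R^d]$ with

$$w(p)\notin C(p)\quad\text{for all }p\in X.\tag{15}$$

Indeed, $\gamma$ as in (c) satisfies $\langle\gamma(p),w\rangle\ge0$ for $w\in C(p)$, so $-\gamma$ fulfills (15). Conversely, (15) gives (c) with

$$\gamma_i:=\max\{-w_i,0\}\,\rho_i^--\max\{w_i,0\}\,\rho_i^+.$$

(c)$\Rightarrow$(b). The set $X$ is compact and $\operatorname{Gr}C$ is closed, so by uniform approximation we may take $w$ in (15) to be a polynomial. Choose an integer $h\ge\max\{2,\deg w\}$. Then

$$\widetilde F(x,y):=\big(x,\,-t_1^hw(p/t_1)\big)+Ay$$

is polynomial and admissible.

Suppose that isolated calmness fails. Then there are solutions $(x^j,y^j)\to0$ with $y^j\ne0$ and $x^j=o(\|y^j\|)$. Cluster points of $y^j/\|y^j\|$ solve (2). Along a subsequence, therefore, $t^j>0$ and $y^j/t_1^j\to y(p)$ for some $p\in X$. Since $t^j>0$, complementarity gives

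$$e^{+,j}-e^{-,j}=(t_1^j)^h\,w(p^j/t_1^j).$$

If $p\notin X_i^\pm$, the component of $\widetilde F$ assigned to $e_i^\pm$ is positive for large $j$, whence $e_i^{\pm,j}=0$. The left-hand side thus lies in $C(p)$. Dividing by $(t^j_1)^h$ and passing to the limit, we get $w(p)\in C(p)$, contrary to (15).

(b)$\Rightarrow$(a) is trivial.

(a)$\Rightarrow$(c). Let $\widetilde F=F+R$ be admissible and yield isolated calmness. Denote by $y(p,w)$ the vector $y(p)$ with $e^\pm$ replaced by $\max\{\pm w,0\}$. Let $b\in\mathbb R^{m-d}$ be the unit vector belonging to the last entry of $c$. Then

$$Ay(p,w)=Ay(p)+(-\|w\|_1b,\ w).\tag{16}$$

For $\tau>0$ and $p\in X$, consider on the unit ball of $\mathbb R^{m-d}\times\mathbb R^d$ the map

$$(\xi,w)\mapsto-\tau^{-1}R\big(\tau(\xi+\|w\|_1b),\ \tau y(p,w)\big).$$

The remainder $R$ is $C^1$ with $R(0)=0$ and $\nabla R(0)=0$. So the values and the Lipschitz constant of this map tend to $0$ as $\tau\downarrow0$, uniformly in $p$. For small $\tau$ it has a unique fixed point $(\xi,w)=(\xi_\tau(p),w_\tau(p))$, which is continuous in $p$ and tends to $0$ uniformly.

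Put $x=\tau(\xi+\|w\|_1b)$ and $y=\tau y(p,w)$. By (16), $\widetilde F(x,y)=\tau Ay(p)\ge0$. If $w\in C(p)$, then also $y\perp Ay(p)$, so that $(x,y)$ solves the GE. But $\|x\|=o(\tau)$ and $\tau\le\|y\|=O(\tau)$ uniformly in $p$, which for small $\tau$ contradicts isolated calmness. Hence $w_\tau$ satisfies (15) for small $\tau$. $\square$

## 4 Applications

We first test the criteria on the nonconvex set from [9, Example 1],

$$\Gamma=\{y\in\mathbb R^3\mid-\tfrac12y_1^2\pm y_1-y_3\le0,\ \ -\tfrac12y_2^2\pm y_2-y_3\le0\},$$

which satisfies MFCQ and CRCQ at $\bar y=0$.

**Example 1.** Let $F(x,y)=(x_1+y_1-1,\ 0,\ x_2+1)$ and $\bar x=0$. Then

$$A=0,\qquad K=\{k\mid k_1=k_3\ge|k_2|\},\qquad d=1,\qquad\varphi(k,u)=u_2.$$

The set $Z$ is the segment of all $(k,0)$ with $k=(1,k_2,1)$ and $|k_2|\le1$. With $e:=(1,0,-1)$, the normal cones at its ends are

$$N_K(1,\pm1,1)=\mathbb Re+\mathbb R_+(0,\pm1,-1).\tag{17}$$

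So $\varphi$ takes positive values near one end and negative values near the other. By Theorem 6, isolated calmness fails for every admissible map.

No individual solution of (2) is responsible for this failure. If $\|y\|^2$ is added to $F_2$, the constraint $-\frac12y_2^2-y_2-y_3\le0$ must be active at all small solutions $y\ne0$. Isolated calmness can then fail only along the direction $(1,-1,1)$. If $\|y\|^2$ is subtracted, it can fail only along $(1,1,1)$. Hence no test which uses the derivatives to certify one particular direction can detect the failure. $\triangle$

**Example 2.** Delete the parameter $x_2$ in Example 1. Now $d=2$ and $\varphi=u_2+\mathrm iu_3$. Suppose that $\theta$ and $\psi$ satisfy (10). For small $\varepsilon>0$, the difference

$$\psi(k,-\varepsilon e)-\psi(k,\varepsilon e)$$

is continuous along the segment and everywhere close to an odd multiple of $\pi$. This multiple is therefore constant. However, $\varphi$ maps the two cones (17) bijectively onto the right and the left half-plane. Following half-circles from $-\mathrm i\varepsilon$ to $\mathrm i\varepsilon$, we find that the difference is close to $\pi$ at one end and to $-\pi$ at the other, a contradiction. By Theorem 7, isolated calmness is excluded even with a single parameter. $\triangle$

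For fixed $d$, let $\mathrm{ATT}(d)$ be the following problem. The input consists of rational matrices $A,B,D$, where $B$ has corank $d$. The question is whether isolated calmness is attainable for (8) with $K=\{k\mid Dk\le0\}$. By Remark 1, the answer is the same for every GE (1) which satisfies MFCQ and CRCQ and has this linearization.

**Theorem 10.** (i) *$\mathrm{ATT}(1)$ is PSPACE-complete.*

(ii) *$\mathrm{ATT}(2)$ is NEXP-complete.*

(iii) *$\mathrm{ATT}(d)$ is undecidable for each $d\ge3$.*

*The lower bounds hold already for $K=\mathbb R^m_+$ and $Bx=(x,0)$. They remain valid if only polynomial admissible maps are allowed.*

*Proof.* For all the lower bounds it suffices to consider condition (c) of Theorem 9.

(i) *Upper bound.* The set $Q$ is the union of the polytopes $Q_\omega$ obtained by intersecting a facet of $[-1,1]^{2m}$ with a cone

$$\{(k,D^T\mu)\mid Dk\le0,\ \mu\ge0,\ (Dk)_i=0\ (i\in J),\ \mu_i=0\ (i\notin J)\}.$$

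The index $\omega$, consisting of $J$ and the facet, has polynomial length. Form a graph on the indices with $Z\cap Q_\omega\ne\emptyset$, joining $\omega$ and $\omega'$ if $Z\cap Q_\omega\cap Q_{\omega'}\ne\emptyset$. By convexity of the pieces, the condition of Theorem 6 fails exactly when some path leads from an index with $\max_{Q_\omega}\varphi>0$ to one with $\min_{Q_\omega}\varphi<0$. Each test is a linear program, and the path can be guessed step by step. Savitch's theorem gives membership in PSPACE.

*Lower bound.* Take a deterministic polynomial-space machine and an input. Encode its configurations by $\alpha\in\{0,1\}^l$, with a polynomial-time successor map $\alpha\mapsto\alpha'$ that fixes the unique accepting configuration $\alpha_1$. Let $\alpha_0$ be the initial configuration.

Let $X$ be the coded graph joining $(1,\alpha)$ to $(2,\alpha)$ and to $(2,\alpha')$, and put $X_1^+=\{(1,\alpha_0)\}$ and $X_1^-=\{(1,\alpha_1)\}$. The orbit of $\alpha$ reaches $\alpha_1$ if and only if that of $\alpha'$ does. So the two marked vertices are connected exactly when the machine accepts. A function $\gamma$ as in Theorem 9 exists exactly when they are not connected. Since PSPACE is closed under complementation, this proves (i).

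(ii) *Upper bound.* The set $G$ is a union of faces of $K\times K^0$. Intersect these with the faces of the cube, and cut the result by the hyperplanes on which a component of $L$ or $\varphi$ vanishes. This gives a rational polytopal complex on $Q$ of dimension less than $m$. A barycentric subdivision, the cut at $\beta=\frac12$ and a second barycentric subdivision produce the triangulation of $P$ used in Theorem 7. Cells of a barycentric subdivision are chains of at most $m$ cells, so the whole construction takes time $2^{\mathrm{poly}}$ in the input length.

In Theorem 7(c) one may assume $t_a\in[0,1)$, because integer shifts can be absorbed in $\nu$. The integers occurring in (12) then belong to $\{-1,0,1\}$, and we guess them. A suitable real $t_a$ exists exactly when the numbers $t_b+\nu_{ab}$, over the neighbors $b\in V_1$ of $a$, differ pairwise by at most $1$. These conditions, and (12) for edges within $V_1$, only compare differences $t_b-t_{b'}$ with multiples of $\frac12$. They can be checked by rational arithmetic on the vectors $\varphi(b)$. Finally, (11) is a system of linear Diophantine equations for the remaining integers, decidable in time polynomial in its size [15, Chapter 5]. Hence $\mathrm{ATT}(2)\in\mathrm{NEXP}$.

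*Lower bound.* A graph as in Theorem 2(i) is 3-colorable exactly when the following system has a 0-1 solution:

$$\begin{aligned}\xi_{\alpha,1}+\xi_{\alpha,2}+\xi_{\alpha,3}&=1&&\text{for each vertex }\alpha,\\ \xi_{\alpha,j}+\xi_{\alpha',j}+\xi_{\alpha,\alpha',j}&=1&&\text{for each edge }\alpha\alpha'\text{ and }j=1,2,3.\end{aligned}\tag{18}$$

Build $X$ from one vertex for each unknown and one hexagonal disc for each equation. The disc has the corners $h_1,\dots,h_6$ and is triangulated from its center. Join $h_1,h_3,h_5$ by edges, called *wires*, to the three unknowns of the equation. With $h_7:=h_1$, define:

* $X_2^+$ as the union of all wires and of the sides $h_jh_{j+1}$ with $j$ odd;
* $X_2^-$ as the union of all wires and of the sides $h_jh_{j+1}$ with $j$ even;
* $X_1^+$ as the set of all corners $h_2$ and $h_4$;
* $X_1^-$ as the set of all corners $h_6$.

Use eight vertex classes, one for the unknowns and seven for the vertices of a disc. Label the vertices by the names of the unknowns and equations. Circuits for these five complexes are then obtained from the given circuit in polynomial time.

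Let $\gamma=\gamma_1+\mathrm i\gamma_2$ be as in Theorem 9(c). It is real and nonzero at all corners and on all wires. Assign to such a point the value $0$ if $\gamma>0$ and $1$ if $\gamma<0$. This value is constant along wires.

Let $\epsilon_j$ be the value at the corner $h_j$ of a disc, so that $\epsilon_2=\epsilon_4=0$ and $\epsilon_6=1$. Along $h_jh_{j+1}$, the map $\gamma$ stays in the closed upper half-plane for odd $j$ and in the closed lower one for even $j$. Its argument thus changes by $(-1)^{j+1}\pi(\epsilon_{j+1}-\epsilon_j)$. The winding number around the hexagon is therefore

$$\epsilon_2+\epsilon_4+\epsilon_6-\epsilon_1-\epsilon_3-\epsilon_5=1-(\epsilon_1+\epsilon_3+\epsilon_5).\tag{19}$$

It vanishes because $\gamma$ has no zero on the disc. So the values at the unknowns solve (18).

Conversely, a solution of (18) prescribes $\gamma=\pm1$ on the wires. Put $\gamma=1$ at $h_2,h_4$ and $\gamma=-1$ at $h_6$. Extend $\gamma$ over each side as a constant or along the appropriate half-circle. By (19) all winding numbers vanish, so $\gamma$ extends over the discs without zeros. This proves (ii).

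(iii) Let $Y\subset X$ and a simplicial map $f$ be as in Theorem 2(ii). Realize the target sphere as the boundary of a rational polytope in $\mathbb R^3$ with $0$ in its interior. Put

$$X_i^\pm:=\{p\in Y\mid\pm f_i(p)=\|f(p)\|_\infty\}\quad(i\le3),\qquad X_i^\pm:=X\quad(3<i\le d).$$

After a computable subdivision these sets are subcomplexes. They become coded complexes if each vertex receives its own class.

An extension of $f$, padded with zeros, satisfies Theorem 9(c). Conversely, any $\gamma$ as in (c) takes its values in $(\mathbb R^3\setminus\{0\})\times\{0\}$. The sets $X_i^\pm$, $i\le3$, cover $Y$, so $\gamma(p)$ is never a negative multiple of $f(p)$. Hence $\gamma|_Y$ and $f$ are linearly homotopic in $\mathbb R^3\setminus\{0\}$. By the homotopy extension property and radial projection, $f$ extends to $X$. Theorem 2(ii) completes the proof. $\square$

**Corollary 11.** *$\mathrm{ATT}(2)$ belongs neither to NP nor to coNP.*

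*Proof.* By the nondeterministic time hierarchy theorem, $\mathrm{NP}\subsetneq\mathrm{NEXP}$, which excludes membership in NP. Membership in coNP would give $\mathrm{NP}\subset\mathrm{NEXP}\subset\mathrm{coNP}$, and hence $\mathrm{NP}=\mathrm{coNP}=\mathrm{NEXP}$. $\square$

## 5 Conclusion

Under MFCQ and CRCQ, the necessity part of [9, Theorem 8] has an exact and algorithmically verifiable extension when one or two parameters are missing, and has none when three or more are missing. Already in corank one, the solutions of the linearized GE have to be examined together.

These results concern what can be inferred from the derivatives at the reference pair. They do not rule out tests which use further information about a particular $F$. We also do not know whether the lower bounds persist when all admissible maps are required to be gradients with respect to $y$, as for stationary points of nonlinear programs.
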